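# LEAST-ACTION GRAPH RECOVERY BY ONE REFLECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the two oracle theorems of PLACID (Anonymous, 2027): drift consistency at minimal action, and quantitative graph recovery at small action. The main simplification concerns recovery. A large derivative error forces the drift error to differ at mirror-image points of a ball, and integrating the squared difference gives the bound. This replaces the Taylor expansion, moment projection, and remainder estimate of the original proof. It also removes a factor $\sqrt{D+2}/2$ from the smoothness term in every dimension $D\ge2$. For consistency, we average one log-likelihood ratio instead of citing the path-entropy formula. That calculation is classical. Both theorems are obtained at full strength, with no added hypothesis.

## 1 INTRODUCTION

A function that is steep throughout a ball cannot be small throughout it. We show that this observation is enough to pass from a small Girsanov action to a correct drift graph.

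Anonymous (2027), henceforth the PLACID paper, makes this passage in two theorems. Its Theorem 4.3 identifies the excess variational objective with a weighted squared drift error, called the action. Its Theorem A.1 converts an action bound into a uniform Jacobian bound and a thresholding rule. The first proof rests on a cited entropy identity. The second expands the drift error at a point, isolates one Taylor coefficient with a test function, and estimates the main term and the remainder separately.

Our contributions are:

- A proof of the recovery theorem from one comparison of reflected points and one elementary integral.
- A stronger conclusion from the same proof. The smoothness term is at most $Lh$ in all dimensions, and any modulus of continuity can replace the Lipschitz condition.
- A direct derivation of the consistency theorem from its change-of-measure hypothesis, using no result of the PLACID paper.

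## 2 RELATED WORK

The closest argument is Appendix A.3 of the PLACID paper. We retain its use of coverage and its thresholding step, and replace the interpolation argument between them.

Bounding a derivative by the size and smoothness of a function goes back to Landau (1913) and, for general integral norms, to Nirenberg (1959). Comparing values at the ends of a coordinate segment is a standard device in this subject (Gilbarg & Trudinger, 2001, Chapters 6 and 7). Maz'ya & Shaposhnikova (2002) obtain sharp pointwise gradient bounds from odd averages and a modulus of continuity. Our reflection is an elementary $L^2$ use of these ideas, arranged to give the required local constant directly. Castro (2026) gives simple proofs of whole-space Gagliardo–Nirenberg inequalities through integration by parts, an ODE kernel, and singular integrals. The present argument needs none of those tools.

The splitting of an average divergence into mutual information and the divergence of a mixture is the compensation identity (Topsøe, 1967). Computing path entropy by averaging a Girsanov exponent is also classical. Léonard (2012), whom the PLACID paper cites for this step, treats the harder problem in which the form of the density must be derived from finite entropy. Here that form is part of the hypotheses.

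## 3 ORACLE FRAMEWORK

### 3.1 PATH LAWS AND ACTION

Let $P^\star$ and $P_\theta$ be the laws on $C([0,T],\mathbb R^D)$ of

$$dZ_t=\mu^\star(Z_t)\,dt+\sigma(Z_t)\,dW^\star_t,\qquad dZ_t=\mu_\theta(Z_t)\,dt+\sigma(Z_t)\,dW^\theta_t .$$

Write $e=\mu_\theta-\mu^\star$ for the drift error and $u_t=-\sigma(Z_t)^{-1}e(Z_t)$ for the control that corrects it. The occupation measure and the action are

$$\rho(B)=\mathbb E_{P^\star}\int_0^T\mathbf 1_B(Z_t)\,dt,\qquad \mathcal A(\theta)=\frac12\,\mathbb E_{P^\star}\int_0^T\|u_t\|^2dt=\frac12\int\|\sigma^{-1}e\|^2\,d\rho. \tag{1}$$

Vector norms are Euclidean, and $v_D$ denotes the volume of the unit ball.

### 3.2 ASSUMPTIONS

The following restate Assumptions 4.1 and 4.2 of the PLACID paper, including the conditions they import from its Section 4.2.

**Assumption 3.1 (Change of measure).** The equations have weakly unique solutions, a common initial law, and a common invertible $\sigma$. Some candidate drift equals $\mu^\star$. The control $u$ has finite expected energy, and its Girsanov change of measure is valid: the exponential is a true martingale and

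$$\frac{dP^\star}{dP_\theta}=\exp\Big(\int_0^Tu_t\cdot dW^\theta_t-\frac12\int_0^T\|u_t\|^2dt\Big). \tag{2}$$

Writing out (2) adds no condition. Girsanov's theorem says that when this exponential is a true martingale, $W^\theta-\int_0^\cdot u_t\,dt$ is Brownian under the reweighted law (Karatzas & Shreve, 1991, Theorem 3.5.1). Weak uniqueness then identifies that law as $P^\star$.

**Assumption 3.2 (Fixed posterior).** The data law $\nu$ and the conditional path laws $Q_x$ do not depend on $\theta$, and $\int Q_x\,\nu(dx)=P^\star$. The relative entropies below are finite, including the mutual information between data and path,

$$I=\mathbb E_\nu\,\mathrm{KL}(Q_X\|P^\star).$$

## 4 WHY DOES A FALSE EDGE COST ACTION?

### 4.1 EXACT MINIMIZERS

**Theorem 4.1 (Drift consistency; PLACID Theorem 4.3).** *Under Assumptions 3.1 and 3.2,*

$$\mathbb E_\nu\,\mathrm{KL}(Q_X\|P_\theta)=I+\mathcal A(\theta). \tag{3}$$

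*If $\theta$ globally minimizes the left side, then $\mu_\theta=\mu^\star$ holds $\rho$-almost everywhere.*

Appendix A.1 gives the proof.

### 4.2 APPROXIMATE MINIMIZERS

For a compact set $K$, define the edge score $S_{ij}(\mu)=\sup_K|\partial_i\mu_j|$. The true graph on $K$ contains $i\to j$ exactly when $S_{ij}(\mu^\star)>0$. Put $\kappa=1$ if $D\ge2$ and $\kappa=1/2$ if $D=1$.

**Theorem 4.2 (Derivative and graph recovery; PLACID Theorem A.1, strengthened).** *Let $U$ be open, let $K\subset U$ be nonempty and compact, and let $r>0$ satisfy $B_r(z)\subset U$ for all $z\in K$. Suppose that, on $U$:*

- *$\rho\ge m\,\mathrm{Leb}$ for some $m>0$, and $\|\sigma\|_{\mathrm{op}}\le s$;*
- *both drifts are $C^1$, and every $\nabla e_j$ is $L$-Lipschitz.*

*If $\mathcal A(\theta)\le\varepsilon$, then for every $0<h\le r$,*

$$\max_{i,j}\sup_K|\partial_ie_j|\le F_h:=s\sqrt{\frac{2(D+2)\varepsilon}{m\,v_D}}\;h^{-D/2-1}+\kappa Lh. \tag{4}$$

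*Moreover, if $\tau\ge F_h$ and every nonzero $S_{ij}(\mu^\star)$ exceeds $2\tau$, then the pairs with $S_{ij}(\mu_\theta)>\tau$ are exactly the true edges on $K$.*

Appendix A.2 gives the proof. The original bound $E_h$ is (4) with $\sqrt{D+2}/2$ in place of $\kappa$. Since $\kappa\le\sqrt{D+2}/2$ for every $D\ge1$, we have $F_h\le E_h$, and $\tau=E_h$ recovers the original statement. Taking $h$ proportional to $\varepsilon^{1/(D+4)}$ gives its rate $O(\varepsilon^{1/(D+4)})$ for small positive $\varepsilon$.

### 4.3 WHAT THE REFLECTION REMOVES

Table 1: The interpolation step in the two proofs. Here $Y$ is uniform on the ball $B=B_h(0)$.

| | PLACID, Appendix A.3 | Appendix A.2 below |
|---|---|---|
| Calculus | Multivariate Taylor formula with quadratic remainder | One derivative integrated along a segment |
| Isolating $\partial_i e_j$ | Test against $Y_i$ and cancel the other terms | Automatic from the direction of the segment |
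| Facts about the ball | Mean, covariance matrix, bound on $\mathbb E\lvert Y_i\rvert$ | The value of $\int_B y_i^2\,dy$ |
| Estimates | Integral Cauchy–Schwarz and a separate remainder bound | $p^2+q^2\ge(p-q)^2/2$ |
| Smoothness term | $\sqrt{D+2}\,Lh/2$ | $\kappa Lh$ |

The Lipschitz condition serves only to keep one partial derivative close to its value at the center. If instead $|\partial_ie_j(z')-\partial_ie_j(z)|\le\omega(h)$ for $z\in K$ and $z'\in B_h(z)$, the same proof gives (4) with $\omega(h)$ in place of $\kappa Lh$.

## 5 DISCUSSION AND CONCLUSION

The recovery theorem reduces to a comparison of two function values. Its proof uses fewer ingredients than the original, and at $D=50$ its smoothness term is smaller by a factor of about $3.6$. The gain for consistency is more modest. That theorem already had a short proof given the entropy formula. Our version dispenses with that citation and with the joint-law factorization, but we claim no new idea for it.

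The results keep the scope of the originals. They concern fixed coordinates, a known diffusion, and derivative scores. They give no finite-sample guarantee for the trained estimator or its input-group scores.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 state all hypotheses, and Appendix A contains the complete proofs. No experiment or computer calculation is used.

## AI USE STATEMENT

An AI system produced the text and proofs. They have not been formally verified.

## REFERENCES

Anonymous. Least-action causal discovery via SDEs for stochastic dynamical systems. Submitted to *ICLR*, 2027.

Hernán Castro. Simple proofs of a Gagliardo–Nirenberg inequality and their extensions, 2026. arXiv:2610.40849.

David Gilbarg and Neil S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Ioannis Karatzas and Steven E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

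Edmund Landau. Einige Ungleichungen für zweimal differenzierbare Funktionen. *Proceedings of the London Mathematical Society*, 13:43–49, 1913.

Christian Léonard. Girsanov theory under a finite entropy condition. In *Séminaire de Probabilités XLIV*, pp. 429–465, 2012. arXiv:1101.3958.

Vladimir Maz'ya and Tatyana Shaposhnikova. Sharp pointwise interpolation inequalities for derivatives. *Functional Analysis and Its Applications*, 36(1):30–48, 2002.

Louis Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162, 1959.

Flemming Topsøe. An information theoretical identity and a problem involving capacity. *Studia Scientiarum Mathematicarum Hungarica*, 2:291–292, 1967.

## A PROOFS OF THE ORACLE THEOREMS

### A.1 AVERAGING THE LOG-LIKELIHOOD RATIO

*Proof of Theorem 4.1.* Let $\Lambda=\log(dP^\star/dP_\theta)$. Under $P^\star$, the two equations for $Z$ give $dW^\theta_t=dW^\star_t+u_t\,dt$, so (2) becomes

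$$\Lambda=\int_0^Tu_t\cdot dW^\star_t+\frac12\int_0^T\|u_t\|^2dt .$$

Finite energy makes the Itô integral square-integrable with mean zero. Hence $\Lambda\in L^1(P^\star)$ and $\mathbb E_{P^\star}\Lambda=\mathcal A(\theta)$.

For $\nu$-almost every $x$, we have $Q_x\ll P^\star$ because $I<\infty$, and $\Lambda\in L^1(Q_x)$ because the $Q_x$ average to $P^\star$. Therefore

$$\mathbb E_\nu\,\mathrm{KL}(Q_X\|P_\theta)=\mathbb E_\nu\,\mathbb E_{Q_X}\Big[\log\frac{dQ_X}{dP^\star}+\Lambda\Big]=I+\mathbb E_{P^\star}\Lambda=I+\mathcal A(\theta).$$

The finite number $I$ is independent of $\theta$, while $\mathcal A\ge0$ vanishes at the true drift. A global minimizer thus has $\mathcal A(\theta)=0$, and (1) gives $e=0$ $\rho$-almost everywhere. □

### A.2 FROM A STEEP ERROR TO A LARGE ACTION

*Proof of Theorem 4.2.* Fix $i,j$ and a point of $K$, which we take as the origin, and let $B=B_h(0)$. Choose $f=\pm e_j$ so that $\partial_if(0)\ge0$, and set

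$$a=\partial_if(0)-\kappa Lh.$$

We must bound $a$ by the first term of (4), so we may assume $a>0$.

For $y\in B$ with $y_i>0$, let $y'$ be $y$ with the sign of its $i$th coordinate reversed. The segment from $y'$ to $y$ lies in $B$ and has length $2y_i$. The average of $\|z\|$ along it is at most $\kappa h$: it never exceeds $h$, and it equals $y_i/2$ when $D=1$. Integrating $\partial_if(z)\ge\partial_if(0)-L\|z\|$ along this segment gives $f(y)-f(y')\ge2ay_i$. Hence

$$f(y)^2+f(y')^2\ge\tfrac12\big(f(y)-f(y')\big)^2\ge2a^2y_i^2 .$$

Integrate over the half-ball $\{y\in B:y_i>0\}$. By symmetry and polar coordinates,

$$\int_Bf^2\,dy\ \ge\ a^2\int_By_i^2\,dy=\frac{a^2}{D}\int_B\|y\|^2dy=\frac{a^2\,v_D\,h^{D+2}}{D+2}. \tag{5}$$

On $B$ we have $|f|\le s\|\sigma^{-1}e\|$ and $\mathrm{Leb}\le\rho/m$. By (1), the left side of (5) is therefore at most $2s^2\varepsilon/m$. Solving for $a$ proves (4).

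Finally, (4) gives $|S_{ij}(\mu_\theta)-S_{ij}(\mu^\star)|\le F_h\le\tau$. So $S_{ij}(\mu^\star)=0$ implies $S_{ij}(\mu_\theta)\le\tau$, and $S_{ij}(\mu^\star)>2\tau$ implies $S_{ij}(\mu_\theta)>\tau$. □
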